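# The Optimal Cost of Controlling Widespread SIS Epidemics in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the optimal cost of treating a widespread epidemic in the stochastic SIS model of Lorch et al., in which treatment intensities have a quadratic cost. We assume identical costs across nodes, a constant probability of initial infection at each node, and mild discounting. We also assume that treatment is affordable, and that it makes the epidemic subcritical without fully isolating patients. The optimal cost is then a term proportional to the number of nodes plus a multiple of $\sum_{ij\in E}(1+|\log(d_i/d_j)|)$, where $d_i$ is the degree of node $i$. One increasing treatment intensity, shared by all infected nodes and independent of the network, is within a constant factor of the best feedback policy. For instantaneous cures without discounting, these results hold on every graph, and the best time-invariant intensities lose a worst-case factor $\Theta(\sqrt\Delta/\log\Delta)$ at maximum degree $\Delta$.

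## 1 Introduction

Much of the work on controlling susceptible-infected-susceptible (SIS) epidemics in networks assigns a fixed curing rate to each node, guided by degrees or by spectral conditions [2, 3, 4]. A second line of work lets a controller move a fixed budget between nodes as the epidemic unfolds. There, the budget needed for fast extinction is tied to the cutwidth of the network [5, 6, 7, 8], and noisy observations can raise it [9]. Pulsed curing [10] and approximate dynamic programming [11] have also been studied.

Lorch et al. [1] proposed a formulation with no budget. Treatments start at controlled random times and last until recovery, and the controller pays for infections and for squared treatment intensities. Their work leaves three questions open: (i) how does the optimal cost depend on the network; (ii) which policy attains it; and (iii) how much is gained by reacting to individual infection and recovery events? They derive a feedback rule from a linear value function. However, its coefficients are first treated as constants and later allowed to depend on the state, so the derivation does not certify optimality. For instance, the rule gives intensity zero to a lone infected node with a healthy neighbor, however costly infection is.

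In this work, we answer the three questions up to constant factors, for outbreaks in which each node starts infected with constant probability and under assumptions (A1)–(A3) below. Besides its size, the network affects the order of the optimal cost only through

$$\Omega=\sum_{ij\in E}\Big(1+\Big|\log\frac{d_i}{d_j}\Big|\Big).$$

This cost is attained by giving every untreated infected node the same intensity and raising that intensity on a fixed schedule. Knowing the network and the whole history of the epidemic is therefore worth at most a constant factor. In contrast, varying the intensity in time can be worth a polynomial factor in the maximum degree.

The main difficulty is the lower bound, which must hold for the exact process and against every adaptive policy. We prove it by constructing an approximate subsolution of the Hamilton-Jacobi-Bellman (HJB) equation on an arbitrary graph. Bounding a value function by subsolutions is standard [12]; the construction is our contribution. The upper bound starts from the usual linear bound on infection probabilities [2]. It uses a gain that grows like the inverse of the remaining time, a device known from prescribed-time control [13].

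## 2 Problem Formulation

In this section, we recall the model of [1] and then state our assumptions.

**An SIS process with treatments.** Let $(V,E)$ be a finite simple undirected graph with $n$ nodes, adjacency matrix $A$, degrees $d_i$, maximum degree $\Delta$ and spectral radius $\sigma$. At each time, $V$ is partitioned into susceptible nodes $\mathcal S$, untreated infected nodes $\mathcal I$, and infected nodes under treatment $\mathcal T$. Initially $\mathcal T=\emptyset$. Write $X_i=\mathbf 1[i\notin\mathcal S]$. Let $Z_i$ count the neighbors of $i$ in $\mathcal I\cup\mathcal T$, and let $M_i$ count those in $\mathcal T$. Node $i$ has the transition rates

$$\mathcal S\to\mathcal I:\ \beta Z_i-\gamma M_i,\qquad \mathcal I\to\mathcal S:\ \delta,\qquad \mathcal I\to\mathcal T:\ \lambda_i(t),\qquad \mathcal T\to\mathcal S:\ r=\delta+\rho .$$

Here $\beta,r>0$, $0\le\gamma\le\beta$ and $\delta,\rho\ge0$. We also allow $\rho=\infty$. In that case treatment is an instantaneous cure, $\mathcal T$ stays empty, and we set $\gamma=0$. This is the usual controlled contact process.

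**The control problem.** A policy $\Lambda=(\lambda_i)$ is a family of nonnegative predictable intensities for which the process is nonexplosive. It may depend on the network, the entire history and auxiliary randomness. Without loss of generality, $\lambda_i=0$ for $i\notin\mathcal I$. Given $Q,q>0$ and $\eta\ge0$, let

$$J(\Lambda)=\mathbb E\int_0^\infty e^{-\eta t}\sum_i\Big(\frac Q2\lambda_i^2+qX_i\Big)dt,\qquad J^*=\inf_\Lambda J(\Lambda).$$

We write $\kappa=\sqrt{2q/Q}$. This is the optimal intensity for an isolated patient when $\rho=\infty$ and $\delta=\eta=0$.

**Assumptions.** For a fixed $\varepsilon\in(0,1)$, we assume:

- **(A1)** $\beta-\gamma\ge\varepsilon\beta$ and $(\beta-\gamma)\sigma\le(1-\varepsilon)r$.
- **(A2)** $\kappa\ge\varepsilon\max\{\beta,\delta\}$.
- **(A3)** $\varepsilon\eta\le\min\{\kappa,\ r,\ \kappa^2/(\beta\Delta)\}$.

The first part of (A1) says that treated patients remain somewhat infectious. The second is the spectral criterion of [2] for a fully treated epidemic to die out. Assumption (A2) says that treatment is affordable, and (A3) limits discounting. Some such limit is needed, since never treating costs at most $nq/\eta$. If $\rho=\infty$ and $\eta=0$, the assumptions place no restriction on the graph.

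**Notation.** Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\varepsilon$. In the lemmas and proofs, we choose units of time and cost so that $\beta=1$ and $Q=2$. We put

$$\ell_i=\lambda_i^2+\kappa^2X_i,\qquad \ell=\sum_i\ell_i,\qquad \langle f\rangle=\mathbb E\int_0^\infty e^{-\eta t}f(t)\,dt .$$

Thus $J=\langle\ell\rangle$. The assumptions give $\sigma\le r/\varepsilon$ and $\lambda_i+X_i\lesssim\ell_i$. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

## 3 Near-Optimal Control Algorithm

In this section, we first define our policy and bound its cost. We then bound the cost of every other policy from below.

**Definition 1.** Let $t_1=4\max\{1/\kappa-1/r,\,0\}$. The *ramp policy* $\Lambda^{\rm ramp}$ is $\lambda_i(t)=u(t)\mathbf 1[i\in\mathcal I]$, where

$$u(t)=\frac{\kappa}{1-\kappa t/4}\quad(t<t_1),\qquad u(t)=\bar u:=\max\{\kappa,\,4r/\varepsilon^2\}\quad(t\ge t_1).$$

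To follow this policy, a node needs only a clock and its own state. The next lemma bounds the cost (proven in Appendix A).

**Lemma 2.** *Under (A1), from any initial set of infected nodes,*
$$J(\Lambda^{\rm ramp})\lesssim n\kappa(1+\kappa/r)+\Omega .$$
*If $\rho=\infty$, the epidemic is almost surely extinct before $t_1=4/\kappa$, so $\bar u$ is never used.*

For a function $\Phi$ of the set $\mathcal I$, define

$$\partial_v\Phi=\Phi(\mathcal I)-\Phi(\mathcal I\setminus\{v\}),\qquad \mathcal B\Phi=\sum_{v\in\mathcal S}(Z_v-\gamma M_v)\big[\Phi(\mathcal I\cup\{v\})-\Phi(\mathcal I)\big].$$

In the HJB equation, infections contribute the drift $\mathcal B\Phi$, while the optimized control contributes $-\frac14\sum_{v\in\mathcal I}(\partial_v\Phi)^2$. We therefore need a large function whose squared differences are controlled by its infection drift. The next lemma provides one (proven in Appendices B and C).

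**Lemma 3.** *Under (A1) and (A2), there is a function $\Phi$ with $\Phi(\emptyset)=0$ such that:*

1. *$0\le\partial_v\Phi\lesssim\Delta$ for all $v\in\mathcal I$.*
2. *If each node lies in a random set $\mathcal I$ with probability at least $p$, then $\mathbb E\Phi(\mathcal I)\gtrsim p\,\Omega$.*
3. *Every policy of finite cost satisfies $\big\langle\sum_{v\in\mathcal I}(\partial_v\Phi)^2\big\rangle\lesssim\langle\mathcal B\Phi\rangle+\langle\ell\rangle$.*

These lemmas lead to our main result, stated in the original units (proven in Appendix D).

**Theorem 4.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Take any network and parameters satisfying (A1)–(A3). Suppose that each node is initially infected with probability at least $p$, with arbitrary dependence between nodes. Then*

$$c\,p\,\Gamma\ \le\ J^*\ \le\ J(\Lambda^{\rm ramp})\ \le\ C\,\Gamma,$$

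*where*

$$\Gamma=Q\Big[\,n\kappa\Big(1+\frac\kappa r\Big)+\beta\sum_{ij\in E}\Big(1+\Big|\log\frac{d_i}{d_j}\Big|\Big)\Big].$$

*In particular, if $\rho=\infty$, $\eta=0$ and $\kappa\ge\max\{\beta,\delta\}$, this holds on every graph with absolute constants.*

On a regular graph $\Omega=|E|$. Within the scope of the theorem, an expander and a union of cliques with the same size and degree are thus equally costly up to a constant, although their cutwidths are very different. The logarithm is a real effect of unequal degrees: a star has $\Omega\asymp n\log n$, whereas a path has $\Omega\asymp n$. We have not optimized the constants, and our $c$ is very small.

## 4 Comparison with Static Policies

**Setup.** Call a policy *static* if $\lambda_i=v_i\mathbf 1[i\in\mathcal I]$ for constants $v_i\ge0$, which may depend on the network. This class contains the uniform, degree-based and spectral baselines of [1], apart from their front-loaded variants. Let $J^{\rm stat}$ be the infimum of the cost over static policies.

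**Results.** The next theorem gives the exact worst-case order of their loss (proven in Appendix E).

**Theorem 5.** *Let $\rho=\infty$, $\delta=\eta=0$ and $\kappa=\beta$, and let all nodes be initially infected. As $\Delta\to\infty$, the supremum of $J^{\rm stat}/J^*$ over graphs of maximum degree at most $\Delta$ is $\Theta(\sqrt\Delta/\log\Delta)$.*

Static allocations can therefore be far from optimal, as suggested in [1]. By Theorem 4, a fixed time schedule removes all but a constant factor of this loss.

## 5 Conclusion

Under (A1)–(A3), we have found the order of the optimal cost of controlling a widespread SIS epidemic, together with a policy that attains it without network data. Our results do not determine the optimal cost for small outbreaks, strong discounting, node-dependent costs, or treatments of finite duration that isolate patients completely. Fine-grained data may be much more valuable in those settings.

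## A Proof of Lemma 2

It suffices to take $\eta=0$. Let $x_i=\mathbb P(i\in\mathcal I)$, $y_i=\mathbb P(i\in\mathcal T)$ and $m_i=x_i+y_i\le1$. The transition rates give, coordinatewise,

$$x'\le Ax+(1-\gamma)Ay-ux,\qquad y'=ux-ry. \tag{1}$$

If $r=\infty$, the second equation is replaced by $y=0$.

**The increasing phase.** Suppose $r>\kappa$. Before time $t_1$ we have $u'=u^2/4$, so we may use $u\in[\kappa,r)$ as the time variable. By (1) and $u\le r$,

$$\frac{d}{du}(u^4x_i)\le4u^2(Am)_i,\qquad \frac d{du}(u^4y_i)\le4u^3x_i .$$

Suppose that $(Am)_i\le f(u)$, where $uf(u)$ is nondecreasing. Integrating the first inequality gives $x_i\le B(u):=(\kappa/u)^2+2f(u)/u$. Since $u^2B(u)$ is nondecreasing and $y_i$ starts at zero, the second gives $y_i\le2B(u)$. Hence $m_i\le3B(u)$.

Put $k_i=\kappa+d_i$. Taking $f=d_i$ yields

$$m_i\le\min\{1,\,6k_i/u\}. \tag{2}$$

We can now take $f=6\sum_{j\sim i}\min\{1,k_j/u\}$, which yields

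$$m_i\le\frac{3\kappa^2}{u^2}+\frac{36}u\sum_{j\sim i}\min\{1,k_j/u\}. \tag{3}$$

The cost of node $i$ in this phase is at most $2\int u^2m_i\,dt=8\int m_i\,du$. Using $m_i\le1$ for $u\le k_i$ and (3) afterwards,

$$\int m_i\,du\le d_i+3\kappa+36\sum_{j\sim i}\big(1+\log_+(k_j/k_i)\big).$$

Since $\log_+(k_j/k_i)\le\log_+(d_j/d_i)$, the phase costs $O(n\kappa+\Omega)$.

If $r=\infty$, then (2) gives $\sum_im_i\to0$ as $t\uparrow t_1$. Extinction is absorbing, so this finishes the proof in that case.

**The constant phase.** Let $r<\infty$ and restart the clock at $t_1$. Put $N=(1+\varepsilon)\|x\|_2+\|y\|_2$. By (1) and (A1), almost everywhere,

$$N'\le\big((1+\varepsilon)\sigma-\varepsilon\bar u\big)\|x\|_2-\varepsilon^2r\|y\|_2\le-\varepsilon^2rN .$$

Therefore

$$\|m(t)\|_2\lesssim e^{-\varepsilon^2rt}\|m(0)\|_2. \tag{4}$$

Let $Y=\sum_jm_j(0)+\int_0^\infty\sum_jd_jm_j\,dt$. Summing and integrating (1) gives $\bar u\int\sum_ix_i\le Y$ and $r\int\sum_iy_i\le Y$. So this phase costs at most $(2\bar u+\kappa^2/r)Y$.

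If $r\le\kappa$, then $\|d\|_2=\|A\mathbf 1\|_2\le\sigma\sqrt n$ and (4) give $Y\lesssim n$. The cost is then $\lesssim n\kappa^2/r$.

If $r>\kappa$, the cost is $\lesssim rY$. Set $\theta=\varepsilon^2rt$ and $\theta_j=\log_+(d_j/r)$. For $\theta\le\theta_j$, use $m_j\le1$. For $\theta>\theta_j$, use

$$d_jm_j\le re^{\theta}m_j^2+e^{-\theta}d_j^2/r .$$

Integrating, and applying (4) and $m_j(0)^2\le m_j(0)$, we obtain

$$rY\lesssim r\sum_jm_j(0)+\sum_jd_j(1+\theta_j).$$

The first term is $O(n\kappa+|E|)$ by (2). For the second,

$$\sum_jd_j\theta_j=\sum_{ij\in E}(\theta_i+\theta_j)\le\Omega+2\sum_{ij\in E}\min\{\theta_i,\theta_j\}.$$

At most $2|E|e^{-h}/r$ nodes have $\theta_i\ge h>0$, and any $k$ nodes span at most $\sigma k/2$ edges. Integrating over $h$ bounds the last sum by $\sigma|E|/r\lesssim|E|$. Thus $rY\lesssim n\kappa+\Omega$. ∎

## B Two Auxiliary Lemmas

Let $\mathcal L$ denote the generator of the process at the current intensities.

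**Lemma 6.** *Fix a policy of finite cost. If a function $\Psi$ of the state vanishes when all nodes are susceptible, then*

$$\mathbb E\Psi(0)=\langle\eta\Psi-\mathcal L\Psi\rangle. \tag{5}$$

*If $r<\infty$ and $W\subseteq V$, then, with $\lambda(W)=\sum_{v\in W}\lambda_v$,*

$$\big\langle|W\cap\mathcal T|^2\big\rangle\le\frac4{r^2}\langle\lambda(W)^2\rangle+\frac2r\langle\lambda(W)\rangle. \tag{6}$$

*Proof.* Both $|\Psi|$ and $|\mathcal L\Psi|$ are at most a multiple of $\ell$, with a factor depending on $\Psi$ and the instance. Apply Dynkin's formula to $e^{-\eta t}\Psi$. Since $\langle|\Psi|\rangle<\infty$, we may let $t\to\infty$ along a sequence on which $e^{-\eta t}\mathbb E|\Psi(t)|\to0$. This gives (5).

For $M=|W\cap\mathcal T|$ we have

$$\mathcal LM^2=\lambda(W)(2M+1)-rM(2M-1)\le-\frac r2M^2+\frac2r\lambda(W)^2+\lambda(W).$$

As $M(0)=0$, equation (5) gives $\langle\mathcal LM^2\rangle\ge0$, and (6) follows. ∎

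The second lemma extracts from any graph a family of well-behaved bipartite pieces that carries a constant fraction of $\Omega$. Let $K_s=16^{(3/2)^s}$ for integers $s\ge0$.

**Lemma 7.** *There is a partition of $V$ into spokes and hubs, and a family of edge-disjoint subgraphs $F$ whose edges join spokes to hubs, with the following properties. Each piece $F$ has a level $s$, a scale $K=K_F=K_s$ and a number $a=a_F\ge1$. Write $a_i$ and $D_z$ for the degrees in $F$ of a spoke $i$ and a hub $z$ of $F$. Then, with absolute constants:*

- **(P1)** *$a/4\le a_i\le2a$ and $d_i\lesssim aK^{1/12}$.*
- **(P2)** *$aK^{49}\lesssim D_z\lesssim aK^{76}$.*
- **(P3)** *A spoke lies in at most one piece of each level, and $\sum_{F\ni v}1/K_F\lesssim1$ for every node $v$.*
- **(P4)** *$\sum_F|E(F)|\log K_F\gtrsim\Omega$.*

*Proof.* Direct each edge towards an endpoint of larger degree, breaking ties arbitrarily. Label the nodes as spokes or hubs independently and uniformly, and keep the edges directed from a spoke to a hub. Some labeling keeps at least a quarter of the sum $\Omega$. Fix that labeling.

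Let $R_0=1$ and $R_s=K_s^{50}$ for $s\ge1$, so that $R_{s+1}=K_s^{75}$ for all $s\ge0$. A kept edge $(i,z)$ has level $s$ if $R_s\le d_z/d_i<R_{s+1}$. Give it weight $\log K_s$. Its term in $\Omega$ is at most $76\log K_s$, so the total weight is at least $\Omega/304\ge|E|/304$.

Let $\tau_s=\tau3^{-s}$, where $\tau\le1/2$ is chosen below. If a spoke $i$ has fewer than $\tau_sd_i$ edges of level $s$, delete those edges. This removes weight at most $2|E|\sum_s\tau_s\log K_s=O(\tau)|E|$.

For each power of two $a$, form the group $(s,a)$ from the remaining edges of level $s$ whose spoke has at least $a$ and fewer than $2a$ such edges. Every edge $(i,z)$ of this group satisfies

$$a\le d_i\le2a/\tau_s,\qquad aR_s\le d_z\le2aK_s^{75}/\tau_s. \tag{7}$$

Hence a hub meets $O\big((3/2)^s\log(1/\tau)\big)$ groups of level $s$.

Within each group, repeatedly remove any spoke of current degree below $a/4$ and any hub $z$ of current degree below $\tau_sd_z$. Spoke removals delete at most a quarter of the edges of the group. Hub removals, over all groups, delete weight at most

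$$2|E|\sum_s\tau_s\log K_s\cdot O\big((3/2)^s\log(1/\tau)\big)=O\big(\tau\log(1/\tau)\big)|E|,$$

because $(3/2)^2<3$. Fix an absolute constant $\tau$ small enough that half of the original weight survives.

The nonempty remaining groups are the pieces, and (P4) holds. Since $1/\tau_s\lesssim K_s^{1/12}$ and $R_s\gtrsim K_s^{50}$, the pruning rule and (7) give (P1) and (P2). The count of groups at each node gives (P3). ∎

## C Proof of Lemma 3

**The function on one piece.** Fix a piece $F$ from Lemma 7. Until we combine the pieces, $i$ ranges over its spokes, $z$ ranges over its hubs, and adjacency is taken in $F$. Let $S_v$, $I_v$ and $M_v$ count the $F$-neighbors of $v$ in $\mathcal S$, $\mathcal I$ and $\mathcal T$, and let $Z_v=I_v+M_v$. Define

$$\phi(x)=\max\Big\{\frac1{x+1/K}-K^{3/4},\,0\Big\},\qquad w=\frac1{aK^{47}},$$

$$\Phi_F=\sum_z\sum_{k=0}^{I_z-1}\phi(k/D_z)+w\sum_i\sum_{k=0}^{I_i-1}(a_i-k).$$

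The first sum depends only on the states of spokes, and the second only on the states of hubs. We set $\Phi=\sum_F\Phi_F$.

On $[0,1]$, the function $\phi$ is nonincreasing, at most $K$, and $K^2$-Lipschitz. Since $K\ge16$, it vanishes for $x\ge1/8$ and is at least $K/4$ for $x\le1/(3K)$.

**Parts 1 and 2.** By (P1) and (P2),

$$0\le\partial_i\Phi_F\le2aK\lesssim\Delta/K,\qquad 0\le\partial_z\Phi_F\le2awD_z\lesssim\Delta/K .$$

Summing with (P3) proves part 1.

The term of hub $z$ in the first sum is concave in $I_z$ and vanishes at zero. It is therefore at least $I_z/D_z$ times its value at $D_z$. Writing $y=K^{1/4}\ge2$,

$$\mathbb E\Phi_F\ge p\,|E(F)|\int_0^1\phi=p\,|E(F)|\,(\log y-1+1/y)\gtrsim p\,|E(F)|\log K .$$

Now (P4) proves part 2. The rest of this appendix proves part 3.

**The infection drift.** Put $x_z=I_z/D_z$, $\phi_z=\phi(x_z)$ and $b_i=\sum_{z\sim i}\phi_z$.

A susceptible spoke $i$ is infected at rate at least $\varepsilon Z_i$, which raises $\Phi_F$ by $b_i$. A susceptible hub $z$ is infected at rate at least $D_zx_z$, which raises $\Phi_F$ by at least $w\sum_{i\sim z}S_i$. Since $wD_z\gtrsim K^2$,

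$$\mathcal B\Phi_F\gtrsim G:=\sum_ig_i,\qquad g_i=\mathbf 1[i\in\mathcal S]\,Z_ib_i+K^2S_i\sum_{z\sim i,\ z\in\mathcal S}x_z. \tag{8}$$

Call a hub *light* if $x_z\le1/(3K)$, and *heavy* otherwise. Let $L_i$ count the light susceptible hubs adjacent to $i$. Then

$$KL_i\le4b_i,\qquad K(S_i-L_i)S_i\le3g_i. \tag{9}$$

If $x_z\le1/8$, then $S_z\ge D_z/2$ or $M_z\ge3D_z/8$. In either case,

$$D_z\le2S_z+8M_z^2/D_z. \tag{10}$$

We collect the effect of treated spokes in the remainder $\mathcal R=aK\sum_zM_z^2/D_z$.

**Step 1: spokes.** We show that, in every state,

$$\sum_{i\in\mathcal I}\big(b_i^2+aK^{3/4}b_i\big)\lesssim G+\mathcal R. \tag{11}$$

Let $t_z=x_z\phi_z/(x_z+1/K)$. Then $t_z\le\phi_z\le K$ and $t_z\le K^2x_z$. The definition of $\phi$ also gives $t_z=x_z\phi_z(\phi_z+K^{3/4})$. By Cauchy-Schwarz, the left side of (11) is at most $2a\sum_zD_zt_z$. Inequality (10) applies whenever $t_z>0$, so

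$$a\sum_zD_zt_z\le2\sum_{i\in\mathcal S}a\sum_{z\sim i}t_z+8\mathcal R .$$

Fix $i\in\mathcal S$ and note that $a\le8\max\{Z_i,S_i\}$. If $Z_i\ge S_i$, then $a\sum_{z\sim i}t_z\le8Z_ib_i\le8g_i$. If $Z_i<S_i$, then

$$a\sum_{z\sim i}t_z\le8S_i\Big(K^2\sum_{z\sim i,\ z\in\mathcal S}x_z+KZ_i\Big)\le8g_i+8KS_iZ_i .$$

In this case (9) gives $KS_iZ_i\le KL_iZ_i+K(S_i-L_i)S_i\le7g_i$. This proves (11).

**Step 2: counting infected hubs.** We show that, in every state,

$$\mathcal N:=\frac1a\sum_{z\in\mathcal I}D_z\lesssim K|\mathcal I\cap V(F)|+G+\mathcal R. \tag{12}$$

A heavy hub has $D_z\le3KI_z$, and $\sum_zI_z\le2a|\mathcal I\cap V(F)|$. So heavy hubs contribute at most $6K|\mathcal I\cap V(F)|$.

For a light hub $z\in\mathcal I$, we have $\phi_z\ge1$, and $Z_i\ge1$ for all $i\sim z$. Hence $S_z\le\sum_{i\sim z,\ i\in\mathcal S}Z_i\phi_z$. Summed over these hubs, this is at most $G$. Applying (10) proves (12).

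**Step 3: hubs.** For $z\in\mathcal I$,

$$\partial_z\Phi_F=w\sum_{i\sim z}(S_i+M_i+1)\le w\Big(\sum_{i\sim z,\ i\notin\mathcal T}S_i+2aM_z+\sum_{i\sim z}M_i+D_z\Big).$$

By (P2), $Kw^2D_z\lesssim K^{-17}/a$. Squaring, applying Cauchy-Schwarz and summing over $z\in\mathcal I$ gives

$$K\sum_{z\in\mathcal I}(\partial_z\Phi_F)^2\lesssim K^{-17}\Big(\frac1a\sum_{i\notin\mathcal T}I_iS_i^2+\mathcal R+\sum_iM_i^2+\mathcal N\Big).$$

Since $I_i,S_i\le2a$, we have $I_iS_i^2/a\le2Z_iL_i+2(S_i-L_i)S_i$. By (9), this is $O(g_i)$ for $i\in\mathcal S$ and $O(ab_i+g_i)$ for $i\in\mathcal I$. Using (11) and (12),

$$K\sum_{z\in\mathcal I}(\partial_z\Phi_F)^2\lesssim G+\mathcal R+\frac{|\mathcal I\cap V(F)|}K+K^{-17}\sum_iM_i^2. \tag{13}$$

**Step 4: nodes under treatment.** Let $\ell_F=\sum_{v\in V(F)}\ell_v$, so that $|\mathcal I\cap V(F)|\lesssim\ell_F$. We show that

$$\langle\mathcal R\rangle\lesssim\frac{\langle\ell_F\rangle}K,\qquad K^{-17}\Big\langle\sum_iM_i^2\Big\rangle\lesssim\langle G\rangle+\frac{\langle\ell_F\rangle}K. \tag{14}$$

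Both left sides vanish if $r=\infty$, so let $r<\infty$. If $F$ has $n_1$ spokes and $n_2$ hubs, then

$$r^2\gtrsim\sigma^2\ge\frac{|E(F)|^2}{n_1n_2}\gtrsim a^2K^{49}. \tag{15}$$

Apply (6) to the neighborhood of each hub. With Cauchy-Schwarz, (P1), (P2) and (15),

$$\langle\mathcal R\rangle\le aK\sum_z\sum_{i\sim z}\Big(\frac{4\langle\lambda_i^2\rangle}{r^2}+\frac{2\langle\lambda_i\rangle}{rD_z}\Big)\lesssim K^{-48}\langle\ell_F\rangle .$$

Next apply (6) to the neighborhood of each spoke. We have $\sum_i(\sum_{z\sim i}\lambda_z)^2\le\sigma^2\sum_z\lambda_z^2$ and $\sigma\lesssim r$, so

$$\Big\langle\sum_iM_i^2\Big\rangle\lesssim\langle\ell_F\rangle+\sum_z\frac{D_z}r\langle\lambda_z\rangle .$$

By (P2) and (15), $D_z/r^2\lesssim K^{27}/a$. For $z\in\mathcal I$, it follows that

$$K^{-17}\frac{D_z}r\lambda_z\le\frac{\lambda_z^2}K+K^{-33}\frac{D_z^2}{r^2}\lesssim\frac{\lambda_z^2}K+K^{-6}\frac{D_z}a .$$

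All other hubs have $\lambda_z=0$. Summing over $z$ and using (12) completes the proof of (14).

**Step 5: combining the pieces.** From (8), (11), (13) and (14), every piece satisfies

$$\Big\langle\sum_{i\in\mathcal I}\big(b_i^2+aK^{3/4}b_i\big)+K\sum_{z\in\mathcal I}(\partial_z\Phi_F)^2\Big\rangle\lesssim\langle\mathcal B\Phi_F\rangle+\frac{\langle\ell_F\rangle}K. \tag{16}$$

For a hub $z\in\mathcal I$, Cauchy-Schwarz and (P3) give

$$(\partial_z\Phi)^2\lesssim\sum_{F\ni z}K_F(\partial_z\Phi_F)^2 .$$

For a spoke $i\in\mathcal I$, write $b_{i,F}$ for its value of $b_i$ in $F$. The Lipschitz bound on $\phi$ gives

$$\partial_i\Phi_F=\sum_{z\sim i}\phi(x_z-1/D_z)\le b_{i,F}+O(K_F^{-47}).$$

The pieces containing $i$ have distinct levels and are edge-disjoint. If $F$ has level $s\ge1$, then by (P1) the sum of $b_{i,F'}$ over pieces $F'$ of lower level is at most

$$d_iK_{s-1}=d_iK_s^{2/3}\lesssim a_FK_F^{3/4}.$$

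Expanding the square therefore gives

$$(\partial_i\Phi)^2\lesssim1+\sum_{F\ni i}\big(b_{i,F}^2+a_FK_F^{3/4}b_{i,F}\big).$$

Finally, sum (16) over all pieces. We have $|\mathcal I|\lesssim\ell$, and $\sum_F\ell_F/K_F\lesssim\ell$ by (P3). This proves part 3. ∎

## D Proof of Theorem 4

The upper bound is Lemma 2. For the lower bound, fix a policy of finite cost $J$.

Apply (5) to $\mathbf 1[i\in\mathcal I]$. Since $\delta,\eta\lesssim\kappa$,

$$p\le\big\langle(\lambda_i+\delta+\eta)\mathbf 1[i\in\mathcal I]\big\rangle\lesssim\langle\ell_i\rangle/\kappa .$$

If $r<\infty$, apply it also to $X_i$. Since $\delta\le r$ and $\eta\lesssim r$,

$$p\le(r+\eta)\langle X_i\rangle\lesssim r\langle\ell_i\rangle/\kappa^2 .$$

Summing over $i$ gives $J\gtrsim p\,n\kappa(1+\kappa/r)$.

Now apply (5) to the function $\Phi$ of Lemma 3. Recoveries from $\mathcal T$ do not change $\Phi$, so

$$\mathbb E\Phi(\mathcal I(0))=\eta\langle\Phi\rangle+\Big\langle\sum_{v\in\mathcal I}(\lambda_v+\delta)\partial_v\Phi\Big\rangle-\langle\mathcal B\Phi\rangle .$$

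By part 1 of the lemma and (A3), $\eta\Phi\lesssim\eta\Delta|\mathcal I|\lesssim\ell$. For any $\alpha>0$ and $v\in\mathcal I$,

$$(\lambda_v+\delta)\partial_v\Phi\le\alpha(\partial_v\Phi)^2+\frac{(\lambda_v+\delta)^2}{4\alpha},\qquad(\lambda_v+\delta)^2\lesssim\ell_v .$$

By part 3, we can choose $\alpha$, depending only on $\varepsilon$, so that

$$\alpha\Big\langle\sum_{v\in\mathcal I}(\partial_v\Phi)^2\Big\rangle\le\langle\mathcal B\Phi\rangle+\langle\ell\rangle .$$

The terms $\langle\mathcal B\Phi\rangle$ are finite and cancel, leaving $\mathbb E\Phi(\mathcal I(0))\lesssim J$. Part 2 then gives $J\gtrsim p\,\Omega$.

Adding the two lower bounds proves the theorem in normalized units. To restore the original units, replace $\kappa$ and $r$ by $\kappa/\beta$ and $r/\beta$, and multiply costs by $\beta Q/2$. The last sentence of the theorem follows by taking $\varepsilon=1/2$. ∎

## E Proof of Theorem 5

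In normalized units $\kappa=1$, and Theorem 4 gives $J^*\asymp n+\Omega$.

**Upper bound.** Let $v^{(0)}_i=3\Delta$ and $v^{(k+1)}_i=\big(1+2(Av^{(k)})_i\big)^{1/2}$. We have $v^{(1)}\le v^{(0)}$, so the sequence is nonincreasing. Thus $v=v^{(2)}$ satisfies $v_i\ge1$ and $v_i^2\ge2(Av)_i$.

Under the static rates $v$, the function $\Psi=\sum_iv_iX_i$ satisfies

$$\mathcal L\Psi\le\sum_{i\in\mathcal I}\big((Av)_i-v_i^2\big)\le-\ell/4 .$$

Hence $J^{\rm stat}\le4\sum_iv_i$. Moreover,

$$v_i\lesssim1+\Delta^{1/4}h_i,\qquad h_i=\Big(\sum_{j\sim i}\sqrt{d_j}\Big)^{1/2}.$$

If $d_i\ge\log^2\Delta$, then $h_i\le\sqrt{d_i}\,\Delta^{1/4}\le d_i\Delta^{1/4}/\log\Delta$.

If $d_i<\log^2\Delta$, use $h_i\le\sum_{j\sim i}d_j^{1/4}$. Each neighbor $j$ has either $d_j^{1/4}\le\Delta^{1/8}$ or $1+|\log(d_i/d_j)|\gtrsim\log\Delta$. In all cases,

$$h_i\lesssim\frac{\Delta^{1/4}}{\log\Delta}\sum_{j\sim i}\big(1+|\log(d_i/d_j)|\big).$$

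Summing gives $J^{\rm stat}\lesssim n+\Omega\sqrt\Delta/\log\Delta$.

**Lower bound.** Let $m$ be the largest multiple of four with $2m-1\le\Delta$. Take a clique on $m$ nodes and attach $m$ pendant nodes to each of them. Then $J^*\asymp m^2\log m$. It suffices to show that every static policy costs $\gtrsim m^{5/2}$ for large $m$.

*Case 1: some set $W$ of $m/2$ clique nodes has rates at most $m/16$.* Let $k=|W\cap\mathcal I|$. While $1\le k\le m/4$, this count increases at rate at least $km/4$ and decreases at rate at most $km/16$. By the gambler's ruin bound, after each visit to $m/4$ it reaches zero before returning with probability at most $4^{1-m/4}$. The count leaves $m/4$ at rate at most $m^2$. So the expected extinction time, and hence the cost, is at least $4^{m/4-1}/m^2$.

*Case 2: more than $m/2$ clique nodes have rates above $m/16$.* Fix one of them, with rate $\nu$. We show that it and its pendant nodes together cost $\gtrsim m^{3/2}$.

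The first infected period of a node with rate $v_i$ has expected cost at least $v_i$. So the claim holds if half of the pendant nodes have rates at least $\sqrt m$.

Otherwise, construct the process from independent Poisson clocks. The expected number of these pendant nodes whose cure clocks do not ring in $[0,m^{-1/2}]$ is at least $m/(2e)$. As this number is at most $m$, it is at least $m/10$ with probability at least $0.08$.

Condition on cure clocks of the pendant nodes for which this happens. During the interval, the clique node receives infections at rate at least $m/10$ and is cured at rate $\nu$. Since it starts infected, it is infected at each time with probability at least $m/(m+10\nu)$. Its expected cost is therefore

$$\gtrsim m^{-1/2}\,\frac{\nu^2m}{m+10\nu}\gtrsim m^{3/2}.$$

Summing over these clique nodes gives cost $\gtrsim m^{5/2}$. ∎
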